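\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Large Solutions with Gradient Terms and Singular Weights]
{Existence, Uniqueness, and Boundary Asymptotics of Large Solutions with
Gradient Terms and Singular Weights: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Covei's existence, uniqueness, and boundary-rate
theorems for large solutions of
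\[
-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u=f(x)\quad\text{in }\Omega .
\]
Here $\Omega$ is a bounded $C^2$ domain with boundary distance $d$, and $h$ is
convex and comparable to $s^q$, $1<q\le2$. The coefficients are locally
Lipschitz, with $b\asymp d^\beta$ for some $\beta\ge0$, $0<a\le Cd^\alpha$ for
some $\alpha>-2$, and $f$ bounded and nonnegative. One explicit family of
barriers gives both boundary estimates, in the power and the logarithmic regime
at once. Uniqueness follows by iterating an affine map on supersolutions.
Existence uses only Schauder's fixed point theorem and linear estimates for the
Laplacian. No convexity of the domain or of the weights is required.
\end{abstract}

\maketitle

%=====================================================================
\section{Introduction}

\subsection{Historical Background}

A large solution of an elliptic equation is one that tends to $+\infty$ at the
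boundary. For $\Delta u=g(u)$ the theory goes back to Bieberbach
\cite{Bieberbach}, Keller \cite{Keller} and Osserman \cite{Osserman}. Equations
with gradient terms were studied by Lasry and Lions \cite{LL}, in connection
with state-constrained stochastic control, and by Bandle and Giarrusso
\cite{BG}. Recently Covei \cite{Covei} considered the weighted problem
\begin{equation}\label{E}
\begin{cases}
\cL u:=-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u-f(x)=0&\text{in }\Omega,\\
u(x)\to+\infty&\text{as }d(x)\to0,
\end{cases}
\end{equation}
where $d(x)=\operatorname{dist}(x,\partial\Omega)$. The main theorem there,
\cite[Theorem~2.9]{Covei}, asserts existence, uniqueness and two-sided bounds of
order $d^{-\gamma}$, and \cite[Theorem~2.10]{Covei} identifies the constants.

\subsection{Limitations of Existing Proofs}

The closest earlier result is that of \cite{LL} for $h(s)=s^q$, $b=1$ and
constant $a$; a detailed account is in \cite[Appendix]{HT}. That proof
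constructs a minimal and a maximal solution, using a Bernstein estimate and
barriers that are functions of $d\pm\delta$. It shows that the ratio of the two
solutions tends to $1$ at the boundary, and concludes by convexity. Two
difficulties arise for \eqref{E}.

\textbf{Singular reaction.} If $a$ is unbounded, the translated lower barrier
is not a subsolution for small $\delta$: the term $au$ is unbounded, while all
the other terms stay bounded.

\textbf{Unequal constants.} If $b/d^\beta$ or $h(s)/s^q$ has no limit, the
barriers only show that two large solutions are comparable. They do not show
that the ratio tends to $1$.

The argument in \cite{Covei} uses a convex defining function, Perron's method
and regularity of viscosity solutions. Its uniqueness step considers only
solutions already known to satisfy the two-sided bounds. It also uses
$u_1-u_2=o(d^{-\gamma})$, which those bounds do not imply.

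\subsection{Main Contributions and Methodology}

We prove both theorems, with uniqueness among all classical large solutions,
under the weaker assumptions of Section~\ref{sec:assumptions}. The proof has
three parts.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{One barrier computation.} We perturb the slope of the boundary
profile instead of translating the profile. A single identity,
\eqref{eq:identity}, then gives the sharp lower bound for every large
supersolution and the sharp upper bound for every subsolution.

\item \textbf{One affine map.} For a subsolution $u$ and a small fixed $c>0$,
the map $w\mapsto(w-cu)/(1-c)$ preserves the class of large supersolutions.
These are all nonnegative, which forces $w\ge u$. Deducing uniqueness from
comparability by convexity and iteration is an idea of Marcus and V\'eron
\cite{MV98,MV03}, for equations with absorption; Dong, Kim and Safonov
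\cite{DKS} give another iteration. Our version acts directly on supersolutions,
so it needs no extremal solution and no auxiliary boundary value problem.

\item \textbf{One approximation.} Existence follows from the classical method
of sub- and supersolutions (see \cite{AC}), applied to truncated equations. The
interior gradient bound that it needs is also classical \cite{LU}. We include a
short proof by the method of Ishii and Lions \cite{IL}; a logarithmic
comparison function like ours appears in \cite[Proposition~2.3]{BGI}.
\end{enumerate}

No result of \cite{Covei}, and no theorem on nonlinear elliptic equations, is
used. We do not treat the stochastic representation discussed in \cite{Covei}.
The convexity statement \cite[Theorem~2.11]{Covei} is false under its stated
hypotheses; see Remark~\ref{rem:convexity}.

\subsection{Structure of the Paper}

Section~\ref{sec:assumptions} states the assumptions and the theorems.
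Section~\ref{sec:barriers} contains the barriers and the boundary estimates.
Section~\ref{sec:existence} proves existence and uniqueness, and
Section~\ref{sec:asymptotics} reads off the asymptotics.

%=====================================================================
\section{Mathematical Framework and Assumptions}\label{sec:assumptions}

The following assumptions hold throughout.

\begin{assumption}[Domain]\label{ass:domain}
The set $\Omega\subset\R^N$, $N\ge1$, is bounded and open, with $C^2$ boundary.
\end{assumption}

\begin{assumption}[Hamiltonian]\label{ass:h}
The function $h:[0,\infty)\to[0,\infty)$ is convex, and
$l_1s^q\le h(s)\le l_2s^q$ for all $s\ge0$, where $l_1,l_2>0$ and $1<q\le2$.
\end{assumption}

\begin{assumption}[Weights and source]\label{ass:weights}
The functions $a,b,f$ are locally Lipschitz in $\Omega$, $a$ and $b$ are
positive, and $f$ is bounded and nonnegative. For some $\alpha>-2$ and $a_2>0$
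we have $a\le a_2d^\alpha$ near $\partial\Omega$. For some $\beta\ge0$,
\[
0<b_1:=\liminf_{d\to0}\frac{b}{d^\beta}\le
b_2:=\limsup_{d\to0}\frac{b}{d^\beta}<\infty .
\]
\end{assumption}

\begin{remark}
These conditions follow from \cite[Assumptions~2.1, 2.3, 2.4, 2.6]{Covei}. In
particular, we have dropped the convexity of $\Omega$, $a$ and $b$ and the
concavity of $f$. A positive convex function cannot tend to zero on all of
$\partial\Omega$, so dropping the convexity of $b$ is what makes $\beta>0$
possible.
\end{remark}

A \emph{subsolution} is a $C^2$ function with $\cL u\le0$, and a
\emph{supersolution} is one with $\cL u\ge0$. A function on $\Omega$ is
\emph{large} if it tends to $+\infty$ as $d\to0$. Since $h$ is convex and
$h\ge0=h(0)$, it is nondecreasing. Hence $\eta\mapsto h(|\eta|)$ is convex on
$\R^N$, and in particular locally Lipschitz. It follows that $\cL u(x)$ is a
convex function of $u$ for each $x$.

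\subsection{Statement of Main Results}

Put
\[
m=\frac1{q-1}\ge1,\qquad
\gamma=\frac{\beta-q+2}{q-1}=m(\beta+1)-1\ge0 .
\]
Thus $\gamma>0$ exactly when $q<\beta+2$, and the only other case is $q=2$,
$\beta=0$. Let
\[
\psi(t)=t^{-\gamma}/\gamma\quad\text{if }\gamma>0,\qquad
\psi(t)=\log(1/t)\quad\text{if }\gamma=0,
\]
so that $\psi'(t)=-t^{-\gamma-1}$ in both cases. Let $\lambda_1$ and
$\lambda_2$ be the lower and upper limits of $h(s)/s^q$ as $s\to\infty$, and set
\[
K_1=\Bigl(\frac{\gamma+1}{b_2\lambda_2}\Bigr)^{m},\qquad
K_2=\Bigl(\frac{\gamma+1}{b_1\lambda_1}\Bigr)^{m}.
\]
Then $0<K_1\le K_2<\infty$. For $\gamma>0$, the constants of \cite{Covei} are
\[
\xi_1=\Bigl(\frac{\gamma(\gamma+1)}{b_2l_2\gamma^q}\Bigr)^{m},\qquad
\xi_2=\Bigl(\frac{\gamma(\gamma+1)}{b_1l_1\gamma^q}\Bigr)^{m}.
\]
Since $l_1\le\lambda_1\le\lambda_2\le l_2$ and $(\gamma^{1-q})^m=1/\gamma$,
\begin{equation}\label{eq:xiK}
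\xi_1\le K_1/\gamma\le K_2/\gamma\le\xi_2 .
\end{equation}

\begin{theorem}[Existence and Uniqueness]\label{thm:1}
Under Assumptions~\ref{ass:domain}--\ref{ass:weights}, problem \eqref{E} has
exactly one solution $u\in C^2(\Omega)$. If $q<\beta+2$, then for all constants
$0<C_-<\xi_1$ and $C_+>\xi_2$,
\begin{equation}\label{eq:twosided}
C_-\,d^{-\gamma}\le u\le C_+\,d^{-\gamma}\quad\text{near }\partial\Omega .
\end{equation}
\end{theorem}

\begin{theorem}[Sharp Boundary Asymptotics]\label{thm:2}
Under the same assumptions, the solution satisfies
\begin{equation}\label{eq:asymp}
K_1\le\liminf_{d\to0}\frac{u}{\psi(d)}\le\limsup_{d\to0}\frac{u}{\psi(d)}\le K_2 .
\end{equation}
In particular, if $\gamma>0$, the lower and upper limits of $u\,d^\gamma$ lie
in $[\xi_1,\xi_2]$. If $b/d^\beta\to b_0$ as $d\to0$ and $h(s)/s^q\to l_0$ as
$s\to\infty$, then
\begin{align*}
u\,d^\gamma&\to\xi_0=\Bigl(\frac{\gamma(\gamma+1)}{b_0l_0\gamma^q}\Bigr)^{m}
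&&\text{if }\gamma>0,\\
\frac{u}{\log(1/d)}&\to\frac1{b_0l_0}&&\text{if }\gamma=0 .
\end{align*}
\end{theorem}

%=====================================================================
\section{Preliminaries and Barrier Construction}\label{sec:barriers}

\subsection{Standard Tools}

We quote the following facts from \cite{GT}. The Poisson equations are
understood in the sense of distributions.

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item Near $\partial\Omega$, the function $d$ is $C^2$, $|\nabla d|=1$, and
$\Delta d$ is bounded (Lemma~14.16).

\item If $G$ is a bounded smooth open set and $g\in L^\infty(G)$, there is a
unique $v\in C^{1,1/2}(\overline G)$ with $\Delta v=g$ in $G$ and $v=0$ on
$\partial G$. It satisfies $\|v\|_{C^{1,1/2}}\le C(G)\|g\|_\infty$
(Sections~8.11 and~9.6).

\item If $v\in C^1$ and $\Delta v=g$, then local bounds for $v$ and $g$ give
local $C^{1,1/2}$ bounds for $v$. If $g$ is locally H\"older continuous, then
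$v\in C^2$ (Section~8.11 and Chapter~4).

\item A continuous map of a Banach space into itself with precompact range has
a fixed point (Schauder's theorem, Section~11.1).
\end{enumerate}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $u$ be a subsolution and $w$ a supersolution in an open set
$D\subset\Omega$. If $\limsup(u-w)\le0$ at every point of $\partial D$, then
$u\le w$ in $D$.
\end{lemma}

\begin{proof}
Otherwise $u-w$ has a positive maximum in $D$. At that point
$\nabla u=\nabla w$ and $\Delta u\le\Delta w$, so $\cL u-\cL w\ge a(u-w)>0$, a
contradiction.
\end{proof}

\subsection{One Family of Barriers}

Since $\alpha>-2$, we can fix $\sigma\in(0,1)$ with $1+\alpha+\sigma>0$. Put
$\nu=(\gamma+1-\sigma)/m>0$. For $K>0$, $|\delta|\le1$ and $0<r<1$, define
\[
p(t)=\frac{K}{t^{\sigma}(t^\nu+\delta)^{m}},\qquad
z_\delta(x)=\int_{d(x)}^{r}p(t)\,dt
\]
on $D_\delta=\{x\in\Omega: d(x)<r,\ d(x)^\nu+\delta>0\}$. The sign of $\delta$
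determines the behavior of $z_\delta$.
\begin{itemize}[leftmargin=*]
\item For $\delta=0$ we have $z_0=K(\psi(d)-\psi(r))$, and $z_\delta\to z_0$
pointwise as $\delta\to0$.
\item For $\delta>0$, the function $z_\delta$ is bounded, because $\sigma<1$.
\item For $-r^\nu<\delta<0$, it tends to $+\infty$ as
$d\downarrow|\delta|^{1/\nu}$, because $m\ge1$.
\end{itemize}

\begin{lemma}[Explicit barriers]\label{lem:barriers}
Fix $K>0$. For all sufficiently small $r$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $K<K_1$, then $\cL z_\delta<0$ in $D_\delta$ for all $\delta\in[0,1]$;
\item if $K>K_2$, then $\cL z_\delta>0$ in $D_\delta$ for all $\delta\in[-1,0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The identity.}
Let $\tau=t^\nu/(t^\nu+\delta)$. Then $p=K\tau^mt^{-\gamma-1}$, and
\[
t^{\beta+1}p^{q-1}=K^{q-1}\tau,\qquad
-\frac{tp'}{p}=\sigma+(\gamma+1-\sigma)\tau .
\]
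Evaluate these at $t=d(x)$. By (T1), $|\nabla z_\delta|=p$ and
$-\Delta z_\delta=p'+p\,\Delta d$. Hence
\begin{equation}\label{eq:identity}
\frac dp\,\cL z_\delta
=(\kappa-\gamma-1)\tau+\sigma(\tau-1)+\frac{d\,a\,z_\delta}{p}
+\Bigl(d\,\Delta d-\frac{d\,f}{p}\Bigr),
\end{equation}
where
\[
\kappa=K^{q-1}\,\frac{b}{d^\beta}\,\frac{h(p)}{p^q}.
\]
Write $o(1)$ for quantities that tend to $0$ as $r\to0$, uniformly in $\delta$
and in $x\in D_\delta$. Since $p\ge2^{-m}Kr^{-\sigma}$, the last bracket in
\eqref{eq:identity} is $o(1)$, and
\[
K^{q-1}b_1\lambda_1-o(1)\le\kappa\le K^{q-1}b_2\lambda_2+o(1).
\]

\textbf{Step 2: Subsolutions.}
In case (i), $0<\tau\le1$, and $\kappa\le\gamma+1-\varepsilon$ for some
$\varepsilon>0$ and all small $r$. So the first two terms on the right of
\eqref{eq:identity} have sum at most $-\min(\varepsilon,\sigma)$. Since
$t^\sigma p(t)$ decreases,
\[
z_\delta\le d^\sigma p(d)\int_0^1t^{-\sigma}dt,\qquad\text{so}\qquad
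\frac{d\,a\,z_\delta}{p}\le\frac{a_2\,d^{1+\alpha+\sigma}}{1-\sigma}=o(1).
\]
Thus \eqref{eq:identity} is at most $-\min(\varepsilon,\sigma)+o(1)$.

\textbf{Step 3: Supersolutions.}
In case (ii), $\tau\ge1$, $az_\delta\ge0$, and
$\kappa\ge\gamma+1+\varepsilon$ for some $\varepsilon>0$ and all small $r$.
Thus \eqref{eq:identity} is at least $\varepsilon-o(1)$.
\end{proof}

\begin{lemma}[Boundary estimates]\label{lem:bounds}
Every large supersolution $w$ in $\Omega$ and every subsolution $u$ in $\Omega$
satisfy
\[
w\ge0,\qquad \liminf_{d\to0}\frac{w}{\psi(d)}\ge K_1,\qquad
\limsup_{d\to0}\frac{u}{\psi(d)}\le K_2 .
\]
\end{lemma}

\begin{proof}
Since $\cL0=-f\le0$, Lemma~\ref{lem:max} gives $w\ge0$.

Let $0<K<K_1$, take $r$ from Lemma~\ref{lem:barriers}, and let $0<\delta\le1$.
The subsolution $z_\delta$ is bounded and vanishes where $d=r$, so
$z_\delta\le w$ in $D_\delta=\{0<d<r\}$ by Lemma~\ref{lem:max}. Letting
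$\delta\to0$ gives $w\ge K(\psi(d)-\psi(r))$ there.

Let $K>K_2$, take $r$ from Lemma~\ref{lem:barriers}, and let $-r^\nu<\delta<0$.
Put $M=\max_{\{d\ge r\}}|u|$. The supersolution $z_\delta+M$ is at least $u$
where $d=r$, and blows up on the rest of $\partial D_\delta$, where $u$ is
bounded. So $u\le z_\delta+M$ in $D_\delta$. Letting $\delta\to0$ gives
$u\le K(\psi(d)-\psi(r))+M$ in $\{0<d<r\}$.

Divide by $\psi(d)$, let $d\to0$, and then let $K$ tend to $K_1$ or $K_2$.
\end{proof}

%=====================================================================
\section{Existence and Uniqueness}\label{sec:existence}

\begin{proposition}[Comparison principle]\label{prop:comparison}
If $u$ is a subsolution and $w$ is a large supersolution in $\Omega$, then
$u\le w$.
\end{proposition}

\begin{proof}
Fix $0<c<K_1/K_2\le1$. For any large supersolution $v$, put
\[
Tv=\frac{v-cu}{1-c}=u+\frac{v-u}{1-c}.
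\]
By Lemma~\ref{lem:bounds}, $\liminf_{d\to0}(v-cu)/\psi(d)\ge K_1-cK_2>0$, so
$Tv$ is large. Since $v=cu+(1-c)Tv$ and $\cL$ is convex,
\[
0\le\cL v\le c\,\cL u+(1-c)\,\cL(Tv)\le(1-c)\,\cL(Tv).
\]
Thus $Tv$ is again a large supersolution. By induction and
Lemma~\ref{lem:bounds},
\[
0\le T^nw=u+(1-c)^{-n}(w-u)\qquad\text{for all }n .
\]
This is impossible at a point where $w<u$.
\end{proof}

For existence we need the following classical estimate.

\begin{lemma}[Interior gradient bound]\label{lem:gradient}
Let $A,M>0$ and $B=B_R(x_0)$. If $u\in C^2(\overline B)$ satisfies $|u|\le M$
and $|\Delta u|\le A(1+|\nabla u|^2)$, then $|\nabla u(x_0)|\le C(N,R,M,A)$.
\end{lemma}

\begin{proof}
Take $x_0=0$. Let $\Gamma=8M/R^2$ and $\omega(t)=A^{-1}\log(1+\Lambda t)$, so
that $\omega''=-A(\omega')^2$. It suffices to find $\Lambda=\Lambda(N,R,M,A)$
such that
\[
\Phi(x,y):=u(x)-u(y)-\omega(|x-y|)-\Gamma|x|^2\le0
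\quad\text{on }\overline B\times\overline B,
\]
for then $u(0)-u(y)\le\Lambda|y|/A$, and hence $|\nabla u(0)|\le\Lambda/A$.

Suppose that $\Phi$ has a positive maximum at $(x,y)$. Then $t=|x-y|>0$,
$|x|<R/2$, and $1+\Lambda t<\exp(2AM)$. So for large $\Lambda$ both points lie
in $B$, and
\begin{equation}\label{eq:omega}
\omega'=\omega'(t)>\Lambda A^{-1}\exp(-2AM).
\end{equation}
Complete $e_1=(x-y)/t$ to an orthonormal basis $e_1,\dots,e_N$. At the maximum,
$\nabla u(y)=\omega'e_1$ and $\nabla u(x)=\omega'e_1+2\Gamma x$, so
\[
|\Delta u(x)|+|\Delta u(y)|\le A\bigl(2+3(\omega')^2+2\Gamma^2R^2\bigr).
\]
The second derivatives of $\Phi$ along $(e_1,-e_1)$ and along $(e_i,e_i)$,
$i\ge2$, are nonpositive. Adding them gives
\[
\Delta u(x)-\Delta u(y)\le4\omega''+2N\Gamma=-4A(\omega')^2+2N\Gamma .
\]
Therefore $A(\omega')^2\le2N\Gamma+2A(1+\Gamma^2R^2)$, which contradicts
\eqref{eq:omega} for large $\Lambda$.
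\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
\textbf{Step 1: Uniqueness and bounds.}
A solution of \eqref{E} is both a subsolution and a large supersolution. So
Proposition~\ref{prop:comparison} gives uniqueness, and Lemma~\ref{lem:bounds}
with \eqref{eq:xiK} gives \eqref{eq:twosided}.

\textbf{Step 2: Global barriers.}
Take the functions $z_0$ of Lemma~\ref{lem:barriers}, one with $K<K_1$ and one
with $K>K_2$. Extend them to $C^2(\Omega)$ by multiplying by a cutoff equal to
$1$ near $\partial\Omega$. Subtract a large constant from the first and add it
to the second. Since $\cL(v\pm M)=\cL v\pm Ma$ and $a$ has a positive minimum
on each compact set, we obtain large functions $\underline u,\overline u$ with
\[
\cL\underline u<0<\cL\overline u\quad\text{in }\Omega .
\]
By Proposition~\ref{prop:comparison}, $\underline u\le\overline u$.

\textbf{Step 3: Truncated problems.}
Let $F(x,s,\eta)=b(x)h(|\eta|)+a(x)s-f(x)$. Exhaust $\Omega$ by smooth open sets
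$G_n\Subset G_{n+1}\Subset\Omega$, and put
\[
k_n=n+\max_{\overline{G_n}}\bigl(|\Delta\underline u|+|\Delta\overline u|\bigr),
\qquad F_n=\max\bigl(-k_n,\min(F,k_n)\bigr).
\]
For $v\in C^1(\overline{G_n})$, let $Sv$ solve
$\Delta(Sv)=F_n(x,v,\nabla v)$ in $G_n$, with $Sv=\underline u$ on
$\partial G_n$. Since $F_n$ is bounded and continuous, (T2) applied to
$Sv-\underline u$ shows that $S$ is continuous on $C^1(\overline{G_n})$ with
precompact range. By (T4) it has a fixed point $u_n$. Then
$u_n\in C^{1,1/2}(\overline{G_n})$, so $u_n\in C^2(G_n)$ by (T3).

We claim that $\underline u\le u_n\le\overline u$. The choice of $k_n$ preserves
the strict inequalities of Step~2 in $G_n$:
\[
F_n(x,\underline u,\nabla\underline u)<\Delta\underline u,\qquad
\Delta\overline u<F_n(x,\overline u,\nabla\overline u).
\]
Also, $F_n$ is nondecreasing in $s$. A positive maximum of $u_n-\overline u$
would be interior, and there we would have
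\[
\Delta u_n\le\Delta\overline u<F_n(x,\overline u,\nabla\overline u)
\le F_n(x,u_n,\nabla u_n)=\Delta u_n ,
\]
which is absurd. The same argument applies to $\underline u-u_n$.

\textbf{Step 4: The limit.}
On each compact subset of $\Omega$, the $u_n$ are uniformly bounded for large
$n$. As $|F_n|\le|F|$ and $q\le2$, they satisfy
$|\Delta u_n|\le A(1+|\nabla u_n|^2)$ there, with $A$ independent of $n$. By
Lemma~\ref{lem:gradient}, $\nabla u_n$ is locally uniformly bounded, and hence so
is $\Delta u_n$. By (T3) and the Arzel\`a--Ascoli theorem, a subsequence converges
in $C^1_{\rm loc}(\Omega)$ to some $u\in C^{1,1/2}_{\rm loc}(\Omega)$. Since
$k_n\to\infty$, we get $\Delta u=F(x,u,\nabla u)$, and $u\in C^2(\Omega)$ by
(T3). Finally $u\ge\underline u$, so $u$ is large.
\end{proof}

\begin{remark}[The solution need not be convex]\label{rem:convexity}
Let $\Omega$ be the unit ball, $a=b=1$, $h(s)=s^2$ and $f=M(1-|x|^2)$ with
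$M>0$. These data satisfy all hypotheses of \cite[Theorem~2.11]{Covei}. By
uniqueness $u$ is radial, so $\nabla u(0)=0$. If $u$ were convex, we would have
$u\ge u(0)=M+\Delta u(0)\ge M$ throughout $\Omega$.

Fix a ball $B\Subset\{1/2<|x|<1\}$ with center $y$, and let $U$ be the large
solution in $B$ with zero source. Since $f\le3M/4$ in $B$, Lemma~\ref{lem:max}
gives $u(y)\le U(y)+3M/4$. As $U$ does not depend on $M$, the solution $u$ is
not convex when $M>4U(y)$.
\end{remark}

%=====================================================================
\section{Sharp Boundary Asymptotics}\label{sec:asymptotics}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Estimate \eqref{eq:asymp} is Lemma~\ref{lem:bounds} with $w=u$. For $\gamma>0$
we have $u/\psi(d)=\gamma\,u\,d^\gamma$, so \eqref{eq:xiK} gives the bounds
$\xi_1$ and $\xi_2$. If $b_0$ and $l_0$ exist, then
$K_1=K_2=((\gamma+1)/(b_0l_0))^m$. This number equals $\gamma\xi_0$ when
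$\gamma>0$. When $\gamma=0$ we have $m=1$, and it equals $1/(b_0l_0)$.
\end{proof}

\begin{remark}
The constants $C_\pm$ of Theorem~\ref{thm:1} are barrier constants in the sense
of \cite[Lemma~3.2]{Covei}. Indeed, with $K=\gamma C_\pm$, the function
$C_\pm d^{-\gamma}$ differs from $z_0$ by a constant. Adding a constant changes
\eqref{eq:identity} by $O(d^{\alpha+\gamma+2})$, so $C_-d^{-\gamma}$ is a
subsolution and $C_+d^{-\gamma}$ is a supersolution near $\partial\Omega$.
\end{remark}

%=====================================================================
\section{Conclusion}

Under Assumptions~\ref{ass:domain}--\ref{ass:weights}, the sharp boundary rate
comes from the single identity \eqref{eq:identity}, and uniqueness from that
rate and the convexity of $\cL$. Neither argument uses the existence theory or
any gradient estimate. The uniqueness proof needs only $K_1>0$ and
$K_2<\infty$, which is why it covers weights and Hamiltonians that have no
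exact asymptotics.

%=====================================================================
\begin{thebibliography}{99}

\bibitem{AC} H. Amann and M. G. Crandall,
\emph{On some existence theorems for semi-linear elliptic equations},
Indiana Univ. Math. J. \textbf{27} (1978), 779--790.

\bibitem{BG} C. Bandle and E. Giarrusso,
\emph{Boundary blow up for semilinear elliptic equations with nonlinear
gradient terms}, Adv. Differential Equations \textbf{1} (1996), 133--150.

\bibitem{Bieberbach} L. Bieberbach,
\emph{$\Delta u=e^u$ und die automorphen Funktionen},
Math. Ann. \textbf{77} (1916), 173--212.

\bibitem{BGI} I. Birindelli, G. Galise and H. Ishii,
\emph{Balance between degenerate elliptic operators and coercive Hamiltonians},
arXiv:2608.02198 (2026).

\bibitem{Covei} D.-P. Covei,
\emph{Existence, sharp boundary asymptotics, and stochastic optimal control for
semilinear elliptic equations with gradient-dependent terms and singular
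weights: theory, economic applications, and numerical simulations},
arXiv:2603.07617 (2026).

\bibitem{DKS} H. Dong, S. Kim and M. Safonov,
\emph{On uniqueness of boundary blow-up solutions of a class of nonlinear
elliptic equations}, Comm. Partial Differential Equations \textbf{33} (2008),
177--188.

\bibitem{GT} D. Gilbarg and N. S. Trudinger,
\emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed.,
Springer, 1983.

\bibitem{HT} Y. Han and S. N. T. Tu,
\emph{Remarks on the vanishing viscosity process of state-constraint
Hamilton--Jacobi equations}, arXiv:2107.09860 (2021).

\bibitem{IL} H. Ishii and P.-L. Lions,
\emph{Viscosity solutions of fully nonlinear second-order elliptic partial
differential equations}, J. Differential Equations \textbf{83} (1990), 26--78.

\bibitem{Keller} J. B. Keller,
\emph{On solutions of $\Delta u=f(u)$},
Comm. Pure Appl. Math. \textbf{10} (1957), 503--510.

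\bibitem{LU} O. A. Ladyzhenskaya and N. N. Ural'tseva,
\emph{Linear and Quasilinear Elliptic Equations}, Academic Press, 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions,
\emph{Nonlinear elliptic equations with singular boundary conditions and
stochastic control with state constraints. I. The model problem},
Math. Ann. \textbf{283} (1989), 583--630.

\bibitem{MV98} M. Marcus and L. V\'eron,
\emph{The boundary trace of positive solutions of semilinear elliptic
equations: the subcritical case},
Arch. Rational Mech. Anal. \textbf{144} (1998), 201--231.

\bibitem{MV03} M. Marcus and L. V\'eron,
\emph{Existence and uniqueness results for large solutions of general nonlinear
elliptic equations}, J. Evol. Equ. \textbf{3} (2003), 637--652.

\bibitem{Osserman} R. Osserman,
\emph{On the inequality $\Delta u\ge f(u)$},
Pacific J. Math. \textbf{7} (1957), 1641--1647.

\end{thebibliography}

\end{document}
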